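\documentclass[letterpaper,journal,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\T{\intercal}
\def\BBE{\mathbb E}
\def\BBP{\mathbb P}
\def\RL{\mathbb R}
\def\IND{\mathbb I}
\def\clG{{\cal G}}
\newcommand{\Xn}{{\mathbf{X}^n}}
\newcommand{\XX}{\mathbf{X}}
\newcommand{\pa}{{\rm pa}}
\newcommand{\tr}{{\rm tr}}

\title{Bayesian causal discovery:\\ Exact concentration rates and the recovery threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast the posterior concentrates on the true directed acyclic graph (DAG) in the linear causal model with equal-variance Gaussian noise, a uniform prior on DAGs, and Gaussian priors on the edge weights. For a fixed number $d$ of variables, Lungu, Shaska, Kontoyiannis and Mitra showed that the rate is exponential in the sample size $n$ for maximal DAGs, and no faster than $1/\sqrt n$ otherwise. Our main result gives the exact rate when $d$ also grows. Let $\lambda=\sqrt{d^5\log d/(50\pi n)}$, and let the true graph and weights be drawn from the prior. If $\lambda\to0$, the posterior mass of the incorrect DAGs is asymptotic to $\lambda$ in probability. If $\lambda\to\lambda_0\in(0,\infty)$, the posterior probability of the true DAG has a two-point limit law, and the best achievable probability of recovering that DAG tends to $e^{-\lambda_0}$. We also sharpen both sides of the dichotomy for every fixed model. For maximal DAGs we find the exponent in closed form, together with the sharp second-order constant. For all other DAGs we find the almost sure lower and upper envelopes of the posterior error.
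\end{abstract}

\section{Introduction}

Causal discovery asks for the directed acyclic graph (DAG) that generated a collection of observations. For linear structural equations with Gaussian noise of equal variances, this graph is identifiable~\cite{PB}. A Bayesian analysis reports a posterior distribution on DAGs, and it is natural to ask how many observations are needed before that distribution settles on the true graph $S^*$.

Lungu, Shaska, Kontoyiannis and Mitra~\cite{LSKM} studied this question with a uniform prior on the DAGs on $d$ vertices and independent Gaussian priors on the weights. Their main results, Theorems~2 and~3 of~\cite{LSKM}, form a dichotomy for fixed $d$. If no edge can be added to $S^*$ without creating a cycle, $S^*$ is called {\em maximal}, and the posterior error $1-\pi(S^*|\Xn)$ after $n$ observations is $\exp\{-nD(A^*)+O(\sqrt{n\log\log n})\}$. The exponent $D(A^*)$ is a minimum of relative entropies over all other DAGs. If $S^*$ is not maximal, the error is at least of order $1/\sqrt n$.

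Also for fixed $d$, Chaudhuri, Ni and Bhattacharya~\cite{CNB} proved an $O_P(1/\sqrt n)$ upper bound under $g$-priors, allowing non-Gaussian noise. Lungu, Dhir, van der Wilk and Kontoyiannis~\cite{LDWK} obtained the same order, and a $\chi^2$ limit for the log-odds, for two independent variables with unequal variances. For growing $d$, the consistency theorems of~\cite{CKG,CCZ} and the sample complexity bounds of~\cite{GTA,DKY} concern sparse graphs with a lower bound on the signal strength. They do not describe the graphs that the prior of~\cite{LSKM} produces, which have about $d^2/4$ edges and weights as small as $d^{-2}$.

We work with the model and prior of~\cite{LSKM}, and prove the following.

{\bf (i)} Let $d\to\infty$, let the true graph and weights be drawn from the prior, and put
\begin{equation}
\lambda=\lambda_{n,d}:=\sqrt{\frac{d^5\log d}{50\pi n}}.
\label{eq:lambda}
\end{equation}
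Whenever $\lambda\to0$, we have $1-\pi(S^*|\Xn)=(1+o_P(1))\lambda$. When $\lambda\to\lambda_0\in(0,\infty)$, the limit law of $\pi(S^*|\Xn)$ puts mass $e^{-\lambda_0}$ at the point $e^{-\lambda_0}$ and the rest at zero (Theorem~\ref{thm:main}). The constant in~\eqref{eq:lambda} depends on neither the noise variance nor the prior variance.

{\bf (ii)} In the same setting, the optimal probability of recovering $S^*$, over all estimators, tends to $e^{-\lambda_0}$ for every $\lambda_0\in[0,\infty]$ (Theorem~\ref{thm:recovery}). The threshold for exact recovery is therefore $n\asymp d^5\log d$.

{\bf (iii)} For every fixed maximal model, we give a formula for $D(A^*)$ that can be evaluated in $O(d^2)$ operations. We also find the exact constant in the $\sqrt{n\log\log n}$ term (Theorem~\ref{thm:max}). Simulations in~\cite{LSKM} had suggested that this term is of the right order.

{\bf (iv)} For every fixed non-maximal model, we give an almost sure asymptotic equivalent of the posterior error. The lower limit of $\sqrt n(1-\pi(S^*|\Xn))$ is an explicit constant, and its upper envelope is $(\log n)(\log\log n)^{3/2+o(1)}$ (Theorem~\ref{thm:nonmax}).

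As in Schwarz's derivation of the BIC~\cite{Schwarz}, one spurious edge has posterior odds close to $cn^{-1/2}e^{Z^2/2}$, where $Z$ is approximately standard normal. In a typical large DAG, labelled in causal order, we show that the constant for the edge $i\to j$ is $c\approx(j-i)/(2\sqrt j)$. Summing over the absent edges gives the factor $d^{5/2}$ in~\eqref{eq:lambda}. The factor $\sqrt{\log d}$ appears because $e^{Z^2/2}$ has infinite mean.

Related effects are known in linear regression. The accumulation of many small Bayes factors can destroy consistency~\cite{JR}, and heavy-tailed averages of $e^{Z^2/2}$ are studied in~\cite{YW}. In the present problem the causal order is unknown, and no bound on the condition number of the covariance matrix is assumed. We use the layer decomposition of DAGs from the enumeration literature~\cite{BRRW,McKay}, and the principle that conditional variances reveal the causal order~\cite{CDW,GH}.

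\section{The setting}

\subsection{The Bayesian linear causal model}

The observations $\Xn=(X_1,\ldots,X_n)$ are independent copies of the solution $X\in\RL^d$ of
$$X=A^*X+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I).$$
The variance $\sigma^2$ is known. Dividing the data by $\sigma$ changes neither $A^*$ nor the posterior, so we take $\sigma=1$. The entry $a_{ji}$ of $A^*$ is the weight of the edge $i\to j$. The edges of nonzero weight form a graph $S^*$ in the set $\clG_d$ of DAGs on $[d]=\{1,\ldots,d\}$, where $d\geq2$. Under the prior, the graph is uniform on $\clG_d$ and, given the graph, its weights are independent $N(0,\sigma_w^2)$.

Let $\pa_j(S)$ be the set of parents of $j$ in $S$, and put $P_j=\pa_j(S^*)$. Let $N_j$ be the set of vertices other than $j$ that are not descendants of $j$ in $S^*$. The noise $\epsilon(j)$ is independent of $(X(i))_{i\in N_j}$. An edge $i\to j$ can be added to $S^*$ exactly when $i\in N_j\setminus P_j$.

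For a positive definite matrix $K$, let $K_P$ be the principal submatrix indexed by $P$. For $j\notin P$, define the Schur complement
$$K_{j|P}:=\min\{v^\T Kv:\ v_j=1,\ v_k=0\mbox{ for }k\notin P\cup\{j\}\}.$$
It is increasing in $K$, decreasing in $P$, and at least the smallest eigenvalue of $K$. Also, $\det K_{P\cup\{j\}}=K_{j|P}\det K_P$.

The covariance matrix $\Sigma=(I-A^*)^{-1}(I-A^*)^{-\T}$ has determinant~1, and $\Sigma_{j|P}$ is the conditional variance of $X(j)$ given $(X(k))_{k\in P}$. Suppose that the labels form a topological order of $S^*$. Let $B$ be the leading $p\times p$ block of $I-A^*$, with columns $b_1,\ldots,b_p$. The first $p$ variables have precision matrix $B^\T B$. Hence, for $P\subset[p]$ and $i\in[p]\setminus P$,
\begin{equation}
\frac1{\Sigma_{i|P}}={\rm dist}^2\Big(b_i,\ {\rm span}\big\{b_k:k\in[p]\setminus(P\cup\{i\})\big\}\Big).
\label{eq:dist}
\end{equation}

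\subsection{The posterior}

Let $\XX$ be the $n\times d$ data matrix, with columns $x_1,\ldots,x_d$. Then $x_j=\XX a_j+\xi_j$, where $a_j^\T$ is the $j$th row of $A^*$ and $\xi_j\sim N(0,I_n)$. Put
$$H:=\XX^\T\XX,\qquad G:=H+\sigma_w^{-2}I.$$
The likelihood factorizes over the vertices. The minimum of $\|x_j-\XX w\|^2+\sigma_w^{-2}\|w\|^2$ over vectors $w$ supported on $P$ is $G_{j|P}-\sigma_w^{-2}$. Integrating out the weights therefore gives
\begin{equation}
\pi(S|\Xn)\propto\prod_{j=1}^d m_j(\pa_j(S)),\qquad
m_j(P):=\det(\sigma_w^2G_P)^{-1/2}\exp\{-G_{j|P}/2\}.
\label{eq:post}
\end{equation}
The corresponding expression in~\cite{LSKM} omits the factors $\sigma_w^{-|P|}$, and agrees with~\eqref{eq:post} when $\sigma_w=1$. Adding one parent changes $m_j$ by the factor
\begin{equation}
\frac{m_j(P\cup\{i\})}{m_j(P)}=\frac{\exp\{(G_{j|P}-G_{j|P\cup\{i\}})/2\}}{\sigma_w\sqrt{G_{i|P}}}.
\label{eq:add}
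\end{equation}

\section{Posterior concentration: Fixed dimension}

In this section $A^*$ is fixed and $n\to\infty$. For $S\in\clG_d$, let $A(S)$ contain the coefficients of the population regression of each variable on its parents in $S$. Put $M_S=(I-A(S))(I-A^*)^{-1}$. The i.i.d.\ variables $Y_t(S)=\frac12(\|M_S\epsilon_t\|^2-\|\epsilon_t\|^2)$ have mean
$$D(S):=\frac12\sum_{j=1}^d\big(\Sigma_{j|\pa_j(S)}-1\big).$$
This is the relative entropy between the laws of $X$ under $A^*$ and under $A(S)$. It is positive unless $S$ contains $S^*$; see~\cite[Theorem~1]{CNB}. The exponent of~\cite{LSKM} is $D(A^*):=\min_{S\neq S^*}D(S)$.

Both theorems of this section rest on the following expansions, proved in Appendix~\ref{app:fixed}.

\begin{lemma}
\label{lem:fixed}
The following hold almost surely as $n\to\infty$.

(a) For every $S\in\clG_d$,
$$\log\frac{\pi(S|\Xn)}{\pi(S^*|\Xn)}=-\sum_{t=1}^nY_t(S)+O(\log n).$$

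(b) Let $P_j\subset P\subset N_j$ and $i\in N_j\setminus P$. Let $\zeta_t$ be the residual of $X_t(i)$ in its population regression on the variables in $P$, scaled to have variance~1. Put $Z_n=n^{-1/2}\sum_{t\leq n}\zeta_t\epsilon_t(j)$. Then
$$\frac{m_j(P\cup\{i\})}{m_j(P)}=(1+o(1))\frac{e^{Z_n^2/2}}{\sigma_w\sqrt{n\Sigma_{i|P}}}.$$
\end{lemma}

\begin{theorem}[Exact exponent for maximal models]
\label{thm:max}
Let $S^*$ be maximal, labelled so that $a_{ji}\neq0$ exactly when $i<j$. Put $\alpha=\min_k|a_{k+1,k}|$. Then
\begin{equation}
D(A^*)=\frac12\min\Bigg\{\frac{\alpha^4}{1+\alpha^2},\ \min_{i<j}\frac{a_{ji}^2}{1+\sum_{i<l<j}a_{li}^2}\Bigg\},
\label{eq:D}
\end{equation}
and, almost surely,
$$\limsup_{n\to\infty}\frac{\log(1-\pi(S^*|\Xn))+nD(A^*)}{\sqrt{n\log\log n}}=2\sqrt{D(A^*)\big(1+D(A^*)\big)}.$$
\end{theorem}

\noindent{\sc Proof.}
Write $D$ for the right-hand side of~\eqref{eq:D}. By~\eqref{eq:dist}, for $i\leq p$,
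\begin{equation}
\Sigma_{i|[p]\setminus\{i\}}=\Big(1+\sum_{i<l\leq p}a_{li}^2\Big)^{-1}.
\label{eq:last}
\end{equation}

First let $S$ be a proper subgraph of $S^*$. If it omits $i\to j$, then
$$\Sigma_{j|\pa_j(S)}-1\geq\Sigma_{j|[j-1]\setminus\{i\}}-1=a_{ji}^2\,\Sigma_{i|[j-1]\setminus\{i\}},$$
with equality when $i$ is the only omitted parent of $j$. By~\eqref{eq:last}, the minimum of $2D(S)$ over proper subgraphs is the second entry in the braces in~\eqref{eq:D}.

Any other $S\neq S^*$ has a topological order $\tau(1),\ldots,\tau(d)$ different from $1,\ldots,d$. Let $v_j$ be the conditional variance of $X(j)$ given its predecessors in $\tau$. As in~\cite{CNB}, we use the identity $\prod_jv_j=\det\Sigma=1$. With $\psi(v)=v-1-\log v\geq0$, it gives
$$2D(S)\geq\sum_j(v_j-1)=\sum_j\psi(v_j).$$
Let $k$ and $p$ be the first and last positions at which $\tau$ differs from the identity. The vertex $u=\tau(k)>k$ has predecessor set $[k-1]\subset[u-2]$, so
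$$v_u\geq\Sigma_{u|[u-2]}=1+a_{u,u-1}^2\geq1+\alpha^2.$$
The vertex $u'=\tau(p)<p$ has predecessor set $[p]\setminus\{u'\}$, so $v_{u'}\leq1/(1+\alpha^2)$ by~\eqref{eq:last}. Since $\psi$ decreases on $(0,1]$ and increases on $[1,\infty)$,
$$2D(S)\geq\psi(1+\alpha^2)+\psi\Big(\frac1{1+\alpha^2}\Big)=\frac{\alpha^4}{1+\alpha^2}.$$
Equality holds if $S$ is obtained from $S^*$ by reversing an edge $l\to l+1$ with $|a_{l+1,l}|=\alpha$. This proves~\eqref{eq:D}.

We claim that, for every minimizer $S$, at most two eigenvalues of $M_S^\T M_S$ differ from~1. If $S$ is a subgraph of $S^*$, each vertex that loses a parent contributes at least $D$ to $D(S)$. There is thus only one such vertex, so $M_S-I$ has rank one and the claim follows. Otherwise, all the inequalities in the previous paragraph are equalities. The residuals under $S$ are then the Gram--Schmidt residuals along $\tau$, and $M_SM_S^\T={\rm diag}(v_j)$ with $v_j=1$ for $j\neq u,u'$. This proves the claim.

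Since $\det M_S=1$, the two eigenvalues are $\theta$ and $1/\theta$, with $\theta+1/\theta-2=2D$. Hence every minimizer has
$${\rm Var}(Y_t(S))=\tfrac12\big[(\theta-1)^2+(1/\theta-1)^2\big]=2D(1+D).$$
By Lemma~\ref{lem:fixed}(a) and the strong law of large numbers, almost surely,
$$\log(1-\pi(S^*|\Xn))+nD=\max_{S:\,D(S)=D}\ \sum_{t=1}^n\big(D-Y_t(S)\big)+O(\log n).$$
The upper limit of a finite maximum is the maximum of the upper limits. The law of the iterated logarithm (LIL) completes the proof.
\qed

\smallskip

Now let ${\cal A}$ be the set of edges that can be added to $S^*$. For $e=(i\to j)\in{\cal A}$, put $\gamma_e=(\sigma_w^2\Sigma_{i|P_j})^{-1/2}$, and let $Z_{e,n}$ be the variable $Z_n$ of Lemma~\ref{lem:fixed}(b) with $P=P_j$.

\begin{theorem}[Exact rate for non-maximal models]
\label{thm:nonmax}
If $S^*$ is not maximal, then almost surely
\begin{equation}
\sqrt n\big(1-\pi(S^*|\Xn)\big)=(1+o(1))\sum_{e\in{\cal A}}\gamma_e\exp\{Z_{e,n}^2/2\}.
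\label{eq:equiv}
\end{equation}
Moreover, almost surely,
$$\liminf_{n\to\infty}\sqrt n\big(1-\pi(S^*|\Xn)\big)=\sum_{e\in{\cal A}}\gamma_e,
\qquad
\limsup_{n\to\infty}\frac{\sqrt n\big(1-\pi(S^*|\Xn)\big)}{(\log n)(\log\log n)^q}=
\begin{cases}\infty,&q\leq3/2,\\0,&q>3/2.\end{cases}$$
\end{theorem}

\noindent{\sc Proof.}
By Lemma~\ref{lem:fixed}(a), models that do not contain $S^*$ have exponentially small posterior odds relative to $S^*$. Suppose that $S$ contains $S^*$ and has $k$ additional edges. Adding them one at a time, Lemma~\ref{lem:fixed}(b) and the LIL show that its odds are at most $n^{-k/2}(\log n)^{O(1)}$. Thus the sum of the odds of all $S\neq S^*$ tends to zero, and the models with $k\geq2$ contribute $o(n^{-1/2})$. The models with $k=1$ give~\eqref{eq:equiv}.

Fix $\delta>0$. By the multivariate central limit theorem, the probability of the event $\{\max_e|Z_{e,n}|<\delta\}$ has a positive lower limit. These events therefore occur infinitely often with positive probability, and so with probability one by the Hewitt--Savage law. Letting $\delta\to0$ gives the stated lower limit.

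For the upper limit we use Feller's test~\cite{Feller}. Let $Z_n$ be the normalized sum of $n$ i.i.d.\ variables with mean 0, variance 1 and finite third absolute moment, and let $\phi_n\uparrow\infty$. The test states that $\BBP(|Z_n|>\phi_n\mbox{ infinitely often})$ is 0 or 1 according as $\sum_n\phi_ne^{-\phi_n^2/2}/n$ converges or diverges. Take $e^{\phi_n^2/2}=c(\log n)(\log\log n)^q$. For every $c>0$, the terms of the series are of order $1/[n(\log n)(\log\log n)^{q-1/2}]$, so it converges exactly when $q>3/2$. Apply this to each term of~\eqref{eq:equiv}.
\qed

\section{Posterior concentration: Growing dimension}
\label{sec:growing}

We now fix $\sigma_w$, draw $A^*$ from the prior, and let $d\to\infty$ with $n=n(d)$. Probabilities refer to the joint law of $A^*$ and $\Xn$. Throughout this section $\lambda$ is bounded, so $n$ is at least a constant multiple of $d^5\log d$.

We write ``w.h.p.'' for ``with probability tending to one''. The letters $c,C$ denote positive constants that depend only on $\sigma_w$ and on the sequence $n(d)$, and may change from line to line. Terms written $O(\cdot)$ or $o(\cdot)$ may also depend on the fixed parameters $\delta$ and $k_0$ below. An inequality $K\preceq K'$ means that $K'-K$ is positive semidefinite.

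We begin with the shape of $S^*$. The {\em layer} of a vertex is the number of vertices on a longest directed path ending there. The {\em tower} of $S^*$ consists of the layers and the edges between consecutive layers. We relabel the vertices in increasing order of layer, breaking ties by the old labels; this does not affect $\pi(S^*|\Xn)$. A pair $i<j$ is {\em far} if their layers differ by at least two. An edge $i\to j$ is a {\em cover} if it is the only directed path from $i$ to $j$. The next two lemmas are proved in Appendix~\ref{app:graph}.

\begin{lemma}
\label{lem:graph}
Given the tower, the far pairs are edges independently with probability $1/2$. With $L=\lceil40\log d\rceil$, the following hold w.h.p.

(a) Every layer has at most $5\log d$ vertices.

(b) Whenever $j-i\geq L$, there is a path $i\to l\to j$. In particular, $N_j\subset[j+L]$ for all $j$.

(c) All weights are at most $\log d$ in absolute value. The weight of every cover is at least $\beta:=1/(d\log^2d)$ in absolute value.

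(d) Uniformly in $0\leq k<j$, we have $|P_j\cap(k,j)|=(j-k)/2+O(d^{2/3})$.

(e) We have $\|I-A^*\|_{\rm op}^2\leq Cd$ and $(1-o(1))n\Sigma\preceq H\preceq G\preceq(1+o(1))n\Sigma$. In particular, $H\succeq(cn/d)I$.
\end{lemma}

The second lemma identifies the constants $\gamma_e$ of Theorem~\ref{thm:nonmax} in a typical large DAG. For $i<j$, put
\begin{equation}
c_{ij}:=\frac{j-i}{2\sqrt j},\qquad\mbox{so that}\qquad c_{ij}\leq\frac{\sqrt d}2,\qquad \sum_{i<j}c_{ij}=(1+o(1))\frac{d^{5/2}}{10}.
\label{eq:cij}
\end{equation}

\begin{lemma}
\label{lem:var}
Fix $\delta\in(0,1)$ and an integer $k_0$. W.h.p., uniformly over all $i,j$ with $j-i\geq\delta d$ and all $P\subset N_j\setminus\{i\}$ with $|P\triangle P_j|\leq k_0$,
$$1/\Sigma_{i|P}=(1+o(1))\,\sigma_w^2c_{ij}^2.$$
The same estimate holds for $n/H_{i|P}$ and $n/G_{i|P}$.
\end{lemma}

Next we reduce the sum over DAGs to sums over parent sets. Call $S$ {\em compatible} if $\pa_j(S)\subset N_j$ for all $j$. Put $r_j(P)=m_j(P)/m_j(P_j)$, and define $R_j^-\leq R_j^+\leq R_j$ by
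$$R_j^-:=1+\sum_{i<j,\ i\notin P_j}r_j(P_j\cup\{i\}),\qquad
R_j^+:=\sum_{P_j\subset P\subset N_j}r_j(P),\qquad
R_j:=\sum_{P\subset N_j}r_j(P).$$
Let $\omega=C_1\sqrt{d\log n/n}$, where $C_1\geq\sigma_w$ is a sufficiently large constant. Call an edge $i\to j$ of $S^*$ {\em weak} if $|a_{ji}|\leq\omega$. Otherwise call $i$ a {\em strong} parent of $j$. Lemma~\ref{lem:reduce} is proved in Appendix~\ref{app:reduce}.

\begin{lemma}
\label{lem:reduce}
(a) The total posterior probability of the incompatible models is $o_P(\lambda)$.

(b) W.h.p., for every $j$, the sets $P$ that omit a strong parent of $j$ contribute at most $R_j/n$ to $R_j$.
\end{lemma}

The last two lemmas evaluate the effects of spurious edges and of weak edges. Both are proved in Appendix~\ref{app:sums}.

\begin{lemma}
\label{lem:over}
For either choice of sign, $\sum_j(R_j^\pm-1)=(1+o_P(1))\lambda$. Also, $\max_j(R_j^+-1)=o_P(\lambda)$.
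\end{lemma}

\begin{lemma}
\label{lem:weak}
Suppose $\lambda\to\lambda_0\in(0,\infty)$. There is an event ${\cal U}$, determined by $A^*$, such that $\BBP({\cal U})\to e^{-\lambda_0}$ and
$$\IND_{\cal U}\sum_j(R_j-R_j^+)=o_P(1),\qquad
\IND_{{\cal U}^c}\,\frac{\pi(S^*|\Xn)}{\max_S\pi(S|\Xn)}=o_P(1).$$
\end{lemma}

These lemmas give the main result.

\begin{theorem}[Posterior concentration in growing dimension]
\label{thm:main}
Let $A^*$ be drawn from the prior, let $d\to\infty$, and let $\lambda$ be given by~\eqref{eq:lambda}.

(a) If $n/(d^5\log d)\to\infty$, at any speed, then
$$1-\pi(S^*|\Xn)=(1+o_P(1))\sqrt{\frac{d^5\log d}{50\pi n}}.$$

(b) If $\lambda\to\lambda_0\in(0,\infty)$, then $\pi(S^*|\Xn)$ converges in distribution to $e^{-\lambda_0}J$, where $J$ is a Bernoulli variable with mean $e^{-\lambda_0}$.
\end{theorem}

\noindent{\sc Proof.}
Giving each vertex $j$ of $S^*$ at most one new parent $i<j$ always produces a DAG. By~\eqref{eq:post}, the odds of these models relative to $S^*$ sum to $\prod_jR_j^-$. The odds of all compatible models sum to at most $\prod_jR_j$. Lemma~\ref{lem:reduce}(a) therefore gives
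\begin{equation}
\frac{1-o_P(\lambda)}{\prod_jR_j}\leq\pi(S^*|\Xn)\leq\frac1{\prod_jR_j^-}.
\label{eq:sandwich}
\end{equation}
By Lemma~\ref{lem:over} and the bounds $x-x^2\leq\log(1+x)\leq x$ for $x\geq0$,
\begin{equation}
\prod_jR_j^\pm=\exp\{(1+o_P(1))\lambda\}.
\label{eq:prod}
\end{equation}

Suppose $\lambda\to0$. The expected number of weak edges is at most
$$Cd^2\omega\leq C\lambda\sqrt{\log n/\log d}.$$
This tends to zero, because $\log n\leq6\log d+2\log(1/\lambda)$. So w.h.p.\ all parents are strong, and Lemma~\ref{lem:reduce}(b) gives $R_j\leq R_j^+/(1-1/n)$ for all $j$. Since $d/n=o(\lambda)$, it follows from~\eqref{eq:sandwich} and~\eqref{eq:prod} that $\pi(S^*|\Xn)=\exp\{-(1+o_P(1))\lambda\}$. This proves~(a).

Suppose $\lambda\to\lambda_0\in(0,\infty)$. On ${\cal U}$, Lemma~\ref{lem:weak} and $R_j^+\geq1$ give $\prod_jR_j=(1+o_P(1))\prod_jR_j^+$. Hence $\pi(S^*|\Xn)=e^{-\lambda_0}+o_P(1)$ on ${\cal U}$. On ${\cal U}^c$, the same lemma gives $\pi(S^*|\Xn)=o_P(1)$. Since $\BBP({\cal U})\to e^{-\lambda_0}$, this proves~(b).
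\qed

\section{Exact recovery}

The same analysis determines the performance of the best estimator of the graph. With $A^*$ drawn from the prior, let
$$p_{n,d}:=\sup_{\hat S}\BBP\big(\hat S(\Xn)=S^*\big)=\BBE\Big[\max_S\pi(S|\Xn)\Big].$$
The supremum is attained by a posterior mode, and $p_{n,d}$ is nondecreasing in $n$.

\begin{theorem}[Optimal recovery probability]
\label{thm:recovery}
If $d\to\infty$ and $\lambda\to\lambda_0\in[0,\infty]$, then $p_{n,d}\to e^{-\lambda_0}$. In particular, $\pi(S^*|\Xn)\to0$ in probability when $n=o(d^5\log d)$. For fixed $\varepsilon\in(0,1)$, the smallest $n$ with $p_{n,d}\geq1-\varepsilon$ is
$$(1+o(1))\,\frac{d^5\log d}{50\pi\log^2(1-\varepsilon)}.$$
\end{theorem}

\noindent{\sc Proof.}
The case $\lambda_0=0$ follows from Theorem~\ref{thm:main}(a).

Let $0<\lambda_0<\infty$. On ${\cal U}^c$, Lemma~\ref{lem:weak} shows that w.h.p.\ $S^*$ is not a mode. On ${\cal U}$, Lemmas~\ref{lem:over} and~\ref{lem:weak} give $\max_j(R_j-1)=o_P(1)$. So w.h.p.\ $r_j(P)<1$ for all $j$ and all $P\subset N_j$ other than $P_j$, and $S^*$ is more probable than every other compatible model. The incompatible models have total probability $o_P(1)$, while $\pi(S^*|\Xn)=e^{-\lambda_0}+o_P(1)$. Thus on ${\cal U}$, w.h.p., $S^*$ is the unique mode. It follows that $p_{n,d}=\BBP({\cal U})+o(1)$.

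If $\lambda\to\infty$, monotonicity in $n$ gives $\limsup p_{n,d}\leq e^{-x}$ for every $x>0$, so $p_{n,d}\to0$. The last two assertions follow from $\BBE[\pi(S^*|\Xn)]\leq p_{n,d}$ and from monotonicity, respectively.
\qed

\appendix

\subsection{Proof of Lemma~\ref{lem:fixed}}
\label{app:fixed}

By the LIL, $G=n\Sigma+O(\sqrt{n\log\log n})$ almost surely. Let $i,j\notin P$, possibly equal, and let $u,v$ be the vectors attaining the minima that define $\Sigma_{i|P}$ and $\Sigma_{j|P}$. Then $(\Sigma u)_P=(\Sigma v)_P=0$, so $(Gu)_P$ and $(Gv)_P$ are $O(\sqrt{n\log\log n})$. Consequently,
\begin{equation}
G_{ij|P}:=G_{ij}-G_{iP}G_P^{-1}G_{Pj}=u^\T Gv-(Gu)_P^\T G_P^{-1}(Gv)_P=\sum_{t=1}^n(u^\T X_t)(v^\T X_t)+O(\log\log n).
\label{eq:schur}
\end{equation}
Take $i=j$ and substitute in~\eqref{eq:post}. The log-determinants are $O(\log n)$, and (a) follows.

In (b) we have $v^\T X_t=\epsilon_t(j)$ and $u^\T X_t=\zeta_t\sqrt{\Sigma_{i|P}}$, where $\epsilon_t(j)$ and $\zeta_t$ are independent standard normal variables. So $Z_n=O(\sqrt{\log\log n})$, and~\eqref{eq:schur} gives
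$$G_{ij|P}=Z_n\sqrt{n\Sigma_{i|P}}+O(\log\log n),\qquad G_{i|P}=n\Sigma_{i|P}+O(\sqrt{n\log\log n}).$$
Hence $G_{j|P}-G_{j|P\cup\{i\}}=G_{ij|P}^2/G_{i|P}=Z_n^2+o(1)$. Now apply~\eqref{eq:add}.
\qed

\subsection{Proofs of Lemmas~\ref{lem:graph} and~\ref{lem:var}}
\label{app:graph}

\noindent{\sc Proof of Lemma~\ref{lem:graph}.}
A DAG has prescribed layers exactly when all its edges go from lower to higher layers and every vertex outside the first layer has a parent in the preceding layer. These conditions leave the far pairs unconstrained, which proves the first assertion.

(a) Fix a set of $h=\lfloor5\log d\rfloor$ vertices, in the original labelling. Suppose that no directed path of a DAG joins two of them. Then any subset of the $\binom h2$ increasing edges among them can be added without creating a cycle. The original DAG is recovered by deleting the edges within the set. So the probability that no path joins two of the $h$ vertices is at most $2^{-\binom h2}$. No path joins two vertices of the same layer, and $d^h2^{-\binom h2}\to0$.

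(b) Condition on a tower satisfying (a). If $j-i\geq L$, at least $20\log d$ vertices between $i$ and $j$ are far from both. The probability that none of them gives a path $i\to l\to j$ is at most $(3/4)^{20\log d}\leq d^{-5}$. Take a union bound.

(c) The upper bound follows from the Gaussian tail bound. By (b), there are at most $dL$ covers. Given the graph, each has a weight in $[-\beta,\beta]$ with probability at most $C\beta$, and $dL\beta\to0$.

(d) By (a), all but $O(\log d)$ of the vertices $i<j$ are far from $j$. Apply Hoeffding's inequality given the tower, and take a union bound.

(e) Given $S^*$, the entries of $A^*$ are independent centered Gaussians with variance at most $\sigma_w^2$. Such a matrix has operator norm at most $C\sqrt d$ w.h.p.~\cite[Theorem~4.4.5]{Ver}. Thus $\|I-A^*\|_{\rm op}^2\leq Cd$ and $I\preceq Cd\,\Sigma$. Given $A^*$, the matrix $\XX\Sigma^{-1/2}$ has i.i.d.\ standard normal entries. So w.h.p.\ $\|n^{-1}\Sigma^{-1/2}H\Sigma^{-1/2}-I\|_{\rm op}\leq C\sqrt{d/n}$~\cite[Theorem~4.6.1]{Ver}. Finally, $0\preceq G-H\preceq Cd\,\Sigma$ and $d=o(n)$.
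\qed

\smallskip

\noindent{\sc Proof of Lemma~\ref{lem:var}.}
Fix $j$ and put $p=\min\{j+L,d\}$. Condition on the tower, the weights of its edges, and row $j$ of $A^*$. We may assume that these satisfy Lemma~\ref{lem:graph}(a), the upper bound in (c), and (d) for this $j$, since w.h.p.\ this is so for all $j$ at once. Fix $i\leq j-\delta d$ and $P\subset[p]\setminus\{i\}$ with $|P\triangle P_j|\leq k_0$. Put $U=[p]\setminus(P\cup\{i\})$. We evaluate the distance in~\eqref{eq:dist} by adding the columns indexed by $U$ one at a time, in decreasing order.

Under the conditioning, the columns $b_k$ are independent, and $b_k=y_k+z_k$. Here $y_k$ is deterministic, with $\|y_k\|^2=O(\log^3d)$. The vector $z_k$ is supported on a fixed subset of $(k,p]$ that omits $O(\log d)$ points. Its coordinates there are i.i.d., centered and sub-Gaussian, with variance $\sigma_w^2/2$.

Let $E_k$ be the projection onto the coordinates in $(k,p]$, and let $0\preceq\Gamma\preceq I$ be independent of $b_k$. The Hanson--Wright inequality~\cite{RV} says that, given $\Gamma$, the form $z_k^\T\Gamma z_k$ differs from its mean by more than $x$ with probability at most $2\exp\{-c\min(x^2/d,x)\}$. Take $x=d^{2/3}$, and use $|y_k^\T\Gamma z_k|\leq\|y_k\|(z_k^\T\Gamma z_k)^{1/2}$. Except with probability $2\exp\{-cd^{1/3}\}$, we obtain
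\begin{equation}
b_k^\T\Gamma b_k=\frac{\sigma_w^2}2\tr(\Gamma E_k)+O(d^{2/3}).
\label{eq:HW}
\end{equation}
Over all choices of $j,i,P$, we use~\eqref{eq:HW} only polynomially many times. So w.h.p.\ all these instances hold.

For $0\leq k\leq i$, let $Q_k$ be the projection onto the orthogonal complement of ${\rm span}\{b_u:u\in U,\ u>k\}$. It is independent of $b_k$ and $b_i$. The spanning vectors are linearly independent and supported on $(k,p]$. Therefore $Q_k$ commutes with $E_k$, and
$$\nu_k:=\tr(Q_kE_k)=p-k-|U\cap(k,p]|=\frac{j-k}2+O(d^{2/3}).$$
In particular, $\nu_k\geq\delta d/3$ for large $d$.

Put $g_k=\tr(Q_kE_i)$, so that $0\leq g_k\leq d$ and $g_i=\nu_i$. Let $1\leq k\leq i$. If $k\notin U$, then $g_{k-1}=g_k$. If $k\in U$, then $Q_{k-1}=Q_k-Q_kb_kb_k^\T Q_k/(b_k^\T Q_kb_k)$. Commutation and $E_iE_k=E_i$ give $\tr(Q_kE_iQ_kE_k)=g_k$. Two applications of~\eqref{eq:HW} now yield
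$$g_{k-1}=g_k-\frac{b_k^\T Q_kE_iQ_kb_k}{b_k^\T Q_kb_k}=g_k\Big(1-\frac1{\nu_k}\Big)+O(d^{-1/3}).$$
The factors $1-1/\nu_k$ lie in $[0,1]$, so iteration gives
$$g_0=\nu_i\prod_{k\in U,\ k<i}\Big(1-\frac1{\nu_k}\Big)+O(d^{2/3}).$$
For $k<i$ we have $|U\cap[k]|=k/2+O(d^{2/3})$. Summation by parts gives
$$\sum_{k\in U,\ k<i}\frac1{\nu_k}=\sum_{k<i}\frac1{j-k}+O(d^{-1/3})=\log\frac j{j-i}+O(d^{-1/3}).$$
Since $\sum_k\nu_k^{-2}=O(1/d)$, it follows that $g_0=(j-i)^2/(2j)+O(d^{2/3})$. By~\eqref{eq:dist} and one more application of~\eqref{eq:HW},
$$\frac1{\Sigma_{i|P}}=b_i^\T Q_0b_i=\frac{\sigma_w^2}2g_0+O(d^{2/3})=\sigma_w^2c_{ij}^2+O(d^{2/3}).$$
As $c_{ij}^2\geq\delta^2d/4$, this is the required estimate. By Lemma~\ref{lem:graph}(b), all the sets $P$ in the statement have been covered. The estimates for $H$ and $G$ follow from Lemma~\ref{lem:graph}(e).
\qed

\subsection{Proof of Lemma~\ref{lem:reduce}}
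\label{app:reduce}

Both parts use the fact that $S^*$ is drawn from the prior. The expected posterior mass of a data-dependent set of models is therefore the probability that $S^*$ belongs to it.

(a) For $m\leq n$ and $n$ large, a $\chi^2_m$ variable differs from $m$ by more than $4\sqrt{n\log n}$ with probability at most $2n^{-2}$~\cite[Lemma~1]{LM}. Call $S$ {\em plausible} if
$$H_{j|\pa_j(S)}\leq n+4\sqrt{n\log n}\qquad\mbox{for all }j.$$
Since $H_{j|P_j}\leq\|\xi_j\|^2$, the true model is implausible with probability at most $2d/n^2$. The posterior mass of the implausible models is therefore $O_P(d/n^2)=o_P(\lambda)$. It remains to show that w.h.p.\ every plausible model is compatible.

Let $i\to j$ be a cover. The variables indexed by $N_i$ are functions of the noise variables indexed by $N_i$, and $i,j\notin N_i$. In the expansion of $X(j)$ in terms of the noise, $\epsilon(j)$ has coefficient 1 and $\epsilon(i)$ has coefficient $a_{ji}$. Thus $\Sigma_{j|N_i}\geq1+a_{ji}^2$. Given $A^*$, the ratio $H_{j|N_i}/\Sigma_{j|N_i}$ is $\chi^2$ with $n-|N_i|$ degrees of freedom. By Lemma~\ref{lem:graph}(c), w.h.p.\ every cover satisfies
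\begin{equation}
H_{j|N_i}\geq(1+\beta^2)\big(n-d-4\sqrt{n\log n}\big)>n+4\sqrt{n\log n}.
\label{eq:cover}
\end{equation}
The last inequality holds because $d/n+\sqrt{\log n/n}=O(d^{-5/2})=o(\beta^2)$.

Let $S$ be incompatible, and take a topological order of $S$. It is not a topological order of $S^*$, since otherwise $\pa_j(S)\subset N_j$ for all $j$. Let $j$ be the first vertex in this order that precedes one of its true parents, say $u$. The set $T$ of predecessors of $j$ is closed under taking ancestors in $S^*$, and $u\notin T$.

Let $i\to j$ be the last edge of a longest path from $u$ to $j$ in $S^*$. This edge is a cover. Neither $i$ nor any of its descendants is in $T$, because $u\notin T$. Hence $\pa_j(S)\subset T\subset N_i$, and $H_{j|\pa_j(S)}\geq H_{j|N_i}$. By~\eqref{eq:cover}, $S$ is implausible.

(b) The statement does not depend on the labelling, so we use the original labels. Fix $j$. The set $N_j$ is determined by the rows of $A^*$ other than row $j$. Given those rows, a choice of parents for $j$ produces a DAG exactly when it is a subset of $N_j$. So $P_j$ is uniform among these subsets, and its weights are independent $N(0,\sigma_w^2)$. Conditioning further on $(x_i)_{i\in N_j}$ does not change this law. If we also condition on $x_j$, Bayes' formula shows that $P_j$ equals $P$ with probability
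\begin{equation}
m_j(P)\Big/\sum_{P'\subset N_j}m_j(P')=r_j(P)/R_j.
\label{eq:row}
\end{equation}

Let $\hat a$ be the least-squares coefficient vector of $x_j$ on $(x_i)_{i\in N_j}$. Given $A^*$ and these regressors, its error is $N(0,H_{N_j}^{-1})$. Put $\eta_i=3\sqrt{(H_{N_j}^{-1})_{ii}\log n}$ and $\hat P=\{i\in N_j:|\hat a_i|>\eta_i\}$. Except with probability $dn^{-4}$, we have $|\hat a_i-a_{ji}|\leq\eta_i$ for all $i\in N_j$, and then $\hat P\subset P_j$.

The set $\hat P$ is determined by the variables conditioned on in~\eqref{eq:row}. So the mass that~\eqref{eq:row} gives to sets not containing $\hat P$ has expectation at most $dn^{-4}$. By Markov's inequality, w.h.p.\ this mass is at most $1/n$ for every $j$. Finally, if $C_1$ is large enough, Lemma~\ref{lem:graph}(e) gives $2\eta_i\leq\omega$. So w.h.p., for every $j$, the set $\hat P$ contains all strong parents of $j$.
\qed

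\subsection{Proofs of Lemmas~\ref{lem:over} and~\ref{lem:weak}}
\label{app:sums}

We first derive two estimates that both proofs use. Let $\Pi_P$ be the projection in $\RL^n$ onto ${\rm span}\{x_i:i\in P\}$. Let ${\cal H}_j$ be the $\sigma$-field generated by $A^*$ and $(x_i)_{i\in N_j}$. The noise vector $\xi_j$ is independent of ${\cal H}_j$. In particular, w.h.p.\ $\|\Pi_{N_j}\xi_j\|^2\leq2d$ for all $j$.

The first estimate replaces $G$ by $H$ in the exponent of~\eqref{eq:post}. Call $P\subset N_j$ {\em adequate} if $\|(I-\Pi_P)\XX a_j\|^2\leq d$. The set $P_j$ is adequate, and so is every subset of $N_j$ containing an adequate set. For adequate $P$, let $\hat w$ be the least-squares coefficient vector of $x_j$ on $(x_i)_{i\in P}$, padded with zeros where necessary. Then
$$\XX(\hat w-a_j)=\Pi_P\xi_j-(I-\Pi_P)\XX a_j.$$
Lemma~\ref{lem:graph}(e) gives $\|\hat w-a_j\|\leq Cd/\sqrt n$, $\|a_j\|\leq C\sqrt d$ and $\|H_P^{-1}\|_{\rm op}\leq Cd/n$. Completing the square,
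$$G_{j|P}-H_{j|P}=\sigma_w^{-2}+\hat w^\T(\sigma_w^2I+H_P^{-1})^{-1}\hat w=\sigma_w^{-2}(1+\|a_j\|^2)+O(d^{3/2}/\sqrt n).$$
The main term does not depend on $P$, and the error is $o(1)$.

For $F\subset N_j\setminus P$ with $|F|=k\geq1$, put $W_F=(\Pi_{P\cup F}-\Pi_P)x_j$. Then $\|W_F\|^2=H_{j|P}-H_{j|P\cup F}$. Also, $\det G_{P\cup F}/\det G_P\geq(cn/d)^k$ by Lemma~\ref{lem:graph}(e). So w.h.p., uniformly in $j$, adequate $P$, and $i$ or $F$,
\begin{equation}
\frac{m_j(P\cup\{i\})}{m_j(P)}=(1+o(1))\frac{e^{\|W_{\{i\}}\|^2/2}}{\sigma_w\sqrt{G_{i|P}}},
\qquad
\frac{m_j(P\cup F)}{m_j(P)}\leq\Big(\frac{Cd}n\Big)^{k/2}e^{\|W_F\|^2/2}.
\label{eq:ratio}
\end{equation}

The second estimate is a truncated first moment. For each $j$, choose one set $P\subset N_j$ as a function of $A^*$. Given ${\cal H}_j$, the vector $W_F$ is Gaussian with identity covariance on a $k$-dimensional space, and has mean $\mu_F=(\Pi_{P\cup F}-\Pi_P)\XX a_j$. Put $s_k=\sqrt{10k\log d}$. Since $\BBE[e^{0.4\chi_k^2}]=5^{k/2}$,
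$$\BBP\big(\|W_F-\mu_F\|>s_k\,\big|\,{\cal H}_j\big)\leq5^{k/2}d^{-4k}.$$
There are at most $d^k$ sets of size $k$, so w.h.p.\ $\|W_F-\mu_F\|\leq s_{|F|}$ for all $j$ and $F$. Thus, w.h.p., for all $j$ whose chosen set is adequate and all $F$,
$$\frac{m_j(P\cup F)}{m_j(P)}\leq T_{j,F}:=\Big(\frac{Cd}n\Big)^{k/2}e^{\|W_F\|^2/2}\,\IND\{\|W_F-\mu_F\|\leq s_k\}.$$
A ball of radius $s$ in $\RL^k$ has volume at most $(2\pi es^2/k)^{k/2}$, and $\sqrt{d\log d/n}\leq C\lambda/d^2$. Hence
\begin{equation}
\BBE[T_{j,F}|{\cal H}_j]=\Big(\frac{Cd}{2\pi n}\Big)^{k/2}\int_{\|z\|\leq s_k}e^{\mu_F^\T z+\|\mu_F\|^2/2}\,dz
\leq\Big(\frac{C\lambda}{d^2}\Big)^k e^{s_k\|\mu_F\|+\|\mu_F\|^2/2}.
\label{eq:moment}
\end{equation}

\smallskip

\noindent{\sc Proof of Lemma~\ref{lem:over}.}
Take $P=P_j$, so that $\mu_F=0$ for all $F$, and fix $\delta\in(0,1)$. We split the terms $r_j(P_j\cup F)$ of $\sum_j(R_j^+-1)$ into three groups.

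The first group has $|F|\geq2$. By~\eqref{eq:moment}, the corresponding $T_{j,F}$ have total expectation at most $d\sum_{k\geq2}(C\lambda/d)^k\leq C\lambda^2/d$. So this group contributes $o_P(\lambda)$.

The second group has $F=\{i\}$ with $i>j-\delta d$. On the event of Lemma~\ref{lem:graph}(b), it has at most $d(\delta d+L+1)\leq2\delta d^2$ terms for large $d$. By~\eqref{eq:moment} and Markov's inequality, it contributes at most $\sqrt\delta\,\lambda$, except with probability $C\sqrt\delta+o(1)$.

The third group has $F=\{i\}$ with $i\in I_j:=\{i\leq j-\delta d:\ i\notin P_j\}$. All its terms also appear in $R_j^-$. Let $u_{ij}$ be the unit vector in the direction of $(I-\Pi_{P_j})x_i$, and define
$$Z_{ij}=u_{ij}^\T\xi_j,\qquad Y_{ij}=e^{Z_{ij}^2/2}\,\IND\{|Z_{ij}|\leq2\sqrt{\log d}\},\qquad V_j=\frac1{\sqrt n}\sum_{i\in I_j}c_{ij}Y_{ij}.$$
Let ${\cal F}_j$ be generated by $A^*$ and $x_1,\ldots,x_j$. Given ${\cal F}_{j-1}$, the variables $Z_{ij}$, $i\in I_j$, are jointly Gaussian and each is standard normal. Each exceeds $2\sqrt{\log d}$ in absolute value with probability $o(d^{-2})$, so w.h.p.\ none does. Since $\|W_{\{i\}}\|=|Z_{ij}|$, it follows from~\eqref{eq:ratio} and Lemma~\ref{lem:var} that, w.h.p.\ and uniformly in $j$, the third group contributes $(1+o(1))V_j$ to $R_j^\pm$.

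We compute the conditional means of the $V_j$. First, $\BBE[Y_{ij}|{\cal F}_{j-1}]=4\sqrt{\log d/(2\pi)}$. By Lemma~\ref{lem:graph}(d) and summation by parts,
$$\sum_j\ \sum_{i<j,\ i\notin P_j}c_{ij}=\sum_j\frac{j^2/4+O(d^{5/3})}{2\sqrt j}=(1+o(1))\frac{d^{5/2}}{20}.$$
The pairs with $j-i<\delta d$ account for at most $\delta d^{5/2}$ of this sum. Since $(d^{5/2}/20)\cdot4\sqrt{\log d/(2\pi n)}=\lambda$, w.h.p.
\begin{equation}
\Big|\sum_j\BBE[V_j|{\cal F}_{j-1}]-\lambda\Big|\leq(C\delta+o(1))\lambda,\qquad
\max_j\BBE[V_j|{\cal F}_{j-1}]\leq\frac{C\lambda}d.
\label{eq:mean}
\end{equation}

Next we bound the conditional variances. For distinct $i,i'\in I_j$, the conditional correlation $\rho=u_{ij}^\T u_{i'j}$ of $Z_{ij}$ and $Z_{i'j}$ satisfies
$$1-\rho^2=H_{i|P_j\cup\{i'\}}/H_{i|P_j}.$$
Let ${\cal E}_j\in{\cal F}_{j-1}$ be the event that $|\rho|\leq1/10$ for all such pairs. By Lemma~\ref{lem:var}, w.h.p.\ all the ${\cal E}_j$ occur. On ${\cal E}_j$, the joint density of $(Z_{ij},Z_{i'j})$ at $(z,z')$ is at most $C\exp\{-0.9(z^2+z'^2)/2\}$. Integrating over the truncation region gives
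$$\BBE[Y_{ij}Y_{i'j}|{\cal F}_{j-1}]\leq Cd^{0.4}\log d,\qquad
\BBE[Y_{ij}^2|{\cal F}_{j-1}]=\int_{|z|\leq2\sqrt{\log d}}\frac{e^{z^2/2}}{\sqrt{2\pi}}\,dz\leq Cd^2.$$
The martingale differences $\Delta_j=(V_j-\BBE[V_j|{\cal F}_{j-1}])\IND_{{\cal E}_j}$ therefore satisfy
$$\sum_j\BBE[\Delta_j^2]\leq\frac{Cd}n\big(d^2\cdot d^2+d^3\cdot d^{0.4}\log d\big)\leq\frac{Cd^5}n\leq\frac{C\lambda^2}{\log d}.$$
So both $\sum_j\Delta_j$ and $\max_j|\Delta_j|$ are $o_P(\lambda)$.

Combine this with~\eqref{eq:mean} and the bounds for the first two groups. Except with probability $C\sqrt\delta+o(1)$, the quantities $|\sum_j(R_j^\pm-1)-\lambda|$ and $\max_j(R_j^+-1)$ are all at most $C\sqrt\delta\,\lambda$. Since $\delta$ is arbitrary, the lemma follows.
\qed

\smallskip

\noindent{\sc Proof of Lemma~\ref{lem:weak}.}
Here $n\asymp d^5\log d$ and $\omega\asymp d^{-2}$, so the expected number of weak edges is bounded. Put
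$$\theta_{ij}:=2\sigma_wc_{ij}\sqrt{\log d/n}\leq\omega.$$
Let ${\cal U}$ be the event that no far pair $i<j$ is an edge with $|a_{ji}|\leq\theta_{ij}$. Given the tower, the far pairs have this property independently, with probabilities
$$(1+o(1))\frac{\theta_{ij}}{\sigma_w\sqrt{2\pi}}=(2+o(1))\,c_{ij}\sqrt{\frac{\log d}{2\pi n}}.$$
These tend to zero uniformly. By Lemma~\ref{lem:graph}(a), w.h.p.\ only $O(d\log d)$ pairs are not far. By~\eqref{eq:cij}, the probabilities then sum to $\lambda_0+o(1)$. Hence $\BBP({\cal U})\to e^{-\lambda_0}$.

Fix $\delta\in(0,1)$. Let ${\cal W}$ be the event that every weak edge $i\to j$ is far, has $j-i\geq\delta d$, has $|a_{ji}|/\theta_{ij}\notin[1-\delta,1+\delta]$, and is the only weak edge into $j$. By union bounds, these four requirements fail with probabilities at most $o(1)$, $C\delta$, $C\delta$ and $Cd^3\omega^2=o(1)$, respectively. Since $\delta$ is arbitrary, it suffices to prove the two assertions on ${\cal W}$.

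For a weak edge $i\to j$, take $P=P_j\setminus\{i\}$. By Lemma~\ref{lem:var}, w.h.p.
\begin{equation}
\|(I-\Pi_P)\XX a_j\|^2=a_{ji}^2H_{i|P}=(4+o(1))\frac{a_{ji}^2}{\theta_{ij}^2}\log d=O(\log d).
\label{eq:signal}
\end{equation}
So $P$ is adequate, and~\eqref{eq:signal} equals $\|\mu_{\{i\}}\|^2$. Given $A^*$, the norm $\|W_{\{i\}}-\mu_{\{i\}}\|$ is the absolute value of a standard normal variable. Its maximum over the $O_P(1)$ weak edges is therefore $O_P(1)$. Also, $(\sigma_w^2G_{i|P})^{-1/2}=(1+o(1))c_{ij}/\sqrt n=d^{-2+o(1)}$. Thus~\eqref{eq:ratio} gives, uniformly over the weak edges,
\begin{equation}
\log r_j(P)=2\big(1-a_{ji}^2/\theta_{ij}^2+o_P(1)\big)\log d.
\label{eq:delete}
\end{equation}

On ${\cal W}\cap{\cal U}^c$, some weak edge has $|a_{ji}|<(1-\delta)\theta_{ij}$. By~\eqref{eq:delete}, w.h.p.\ deleting it multiplies the posterior probability by at least $d^\delta$. This proves the second assertion.

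On ${\cal W}\cap{\cal U}$, every weak edge has $|a_{ji}|>(1+\delta)\theta_{ij}$, so w.h.p.\ $r_j(P)\leq d^{-\delta}$ for all of them. Let $R_j'$ be the part of $R_j$ coming from sets that contain all strong parents of $j$. If no weak edge enters $j$, then $R_j'=R_j^+$. Otherwise,
\begin{equation}
R_j'-R_j^+=r_j(P)\Bigg(1+\sum_{\emptyset\neq F\subset N_j\setminus P_j}\frac{m_j(P\cup F)}{m_j(P)}\Bigg).
\label{eq:swap}
\end{equation}

For the sets $F$ in this sum, $\|\mu_F\|^2=a_{ji}^2(H_{i|P}-H_{i|P\cup F})$, which is $O(\log d)$ by~\eqref{eq:signal}. So, with $k=|F|$, we have $s_k\|\mu_F\|+\|\mu_F\|^2/2=O(\sqrt k\log d)$. There is therefore a constant $k_1$, depending on $\delta$, such that
\begin{equation}
e^{s_k\|\mu_F\|+\|\mu_F\|^2/2}\leq d^{k/2}
\label{eq:small}
\end{equation}
for all $k>k_1$. For $k\leq k_1$, Lemma~\ref{lem:var} with $k_0=k_1+1$ gives $H_{i|P\cup F}=(1+o(1))H_{i|P}$. Then $\|\mu_F\|^2=o(\log d)$, and~\eqref{eq:small} holds again. So w.h.p.\ it holds for all weak edges and all $F$.

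For a given $j$, the event that~\eqref{eq:small} holds for all $F$ belongs to ${\cal H}_j$. On this event,~\eqref{eq:moment} gives
$$\sum_F\BBE[T_{j,F}|{\cal H}_j]\leq\sum_{k\geq1}(C/\sqrt d)^k=O(d^{-1/2}).$$
The expected number of weak edges is bounded, so the sums over $F$ in~\eqref{eq:swap} total $o_P(1)$. Hence $\sum_j(R_j'-R_j^+)=O_P(d^{-\delta})$ on ${\cal W}\cap{\cal U}$. Finally, Lemmas~\ref{lem:reduce}(b) and~\ref{lem:over} give, on the same event,
$$\sum_j(R_j-R_j')\leq\frac1{n-1}\sum_jR_j'=O_P(d/n).$$
This proves the first assertion.
\qed

\end{document}
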